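# Sampling Tensor Product Matrices One Factor at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Woodruff and Zandieh (2022) that the column-wise tensor product of $q$ matrices can be spectrally approximated by a nearly optimal number of its rows in input sparsity time. Their proof simulates the leverage score distribution on exponentially many rows, using tensor sketches and a data structure built from them. Ours applies ordinary ridge leverage score sampling to $2q+1$ matrices that are small enough to write down. The tensor structure is handled by one lemma, which follows from the Schur product theorem. The argument extends to their theorems on polynomial and generalized polynomial kernels. For these kernels it also gives input sparsity time on sparse datasets and removes a condition number term from the runtime.

## 1. Introduction

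Kernel ridge regression and kernel PCA operate on the Gram matrix $\Phi^\top\Phi$ of a feature matrix $\Phi$, which has one column for each of $n$ data points. When $\Phi$ is too tall to store and $n$ is too large to form the Gram matrix, one looks for a few reweighted rows of $\Phi$ that can stand in for the whole.

We consider column-wise tensor products $\Phi=X^{(1)}\otimes\cdots\otimes X^{(q)}$ of matrices $X^{(j)}\in\mathbb R^{d\times n}$. Such a product has $d^q$ rows. When the factors coincide, its Gram matrix is that of the degree-$q$ polynomial kernel.

Given $\epsilon\in(0,1)$ and $\lambda>0$, the task is to find a sampling matrix $\Pi$ that gives an *$(\epsilon,\lambda)$-spectral approximation*:

$$\frac{\Phi^\top\Phi+\lambda I}{1+\epsilon}\preceq\Phi^\top\Pi^\top\Pi\Phi+\lambda I\preceq\frac{\Phi^\top\Phi+\lambda I}{1-\epsilon}.\tag{1}$$

The target number of rows is $O(\epsilon^{-2}s_\lambda\log n)$, where $s_\lambda=\operatorname{tr}\big(\Phi^\top\Phi(\Phi^\top\Phi+\lambda I)^{-1}\big)$ is the *statistical dimension*. The runtime should be nearly linear in the number of nonzero entries of the factors.

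### 1.1 Our Main Results

- Theorem 2.7 of Woodruff and Zandieh (2022) reaches this target whenever $\|\Phi\|_F^2/(\epsilon\lambda)\le\mathrm{poly}(n)$, in time
$$O\Big(\mathrm{poly}(q,\log n,\epsilon^{-1})\,s_\lambda^2n+\log^4n\,\log q\sum_j\mathrm{nnz}(X^{(j)})\Big).$$
The proof builds a norm estimation data structure from PolySketch (Ahle et al., 2020) and randomized Hadamard transforms. It then draws each row index one coordinate at a time, using hashing and medians, with every conditional probability accurate to a factor $1\pm O(1/q)$.

  *Does this theorem require tensor sketching at all?*

  It does not. Theorem 3.3 proves it using only row sampling of explicit matrices. The dependence on $q$ in the first term also drops from $q^7\log q$ to $q^5$.

- For $\Phi=X^{\otimes q}$, their Theorem 4.3 removes the factor $q$ from the leading term by analyzing correlated Hadamard transforms. Its runtime is
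$$O\Big(q^8\epsilon^{-4}s_\lambda^2n\log^5n+\sqrt{\|\Phi^\top\Phi\|/\lambda}\;q^3n\log^3n+nd\log^5n\Big).$$

  *Can $nd$ be replaced by $\mathrm{nnz}(X)$, and can the middle term be removed?*

  Theorem 4.2 does both. It uses the algorithm of Theorem 3.3 with a faster implementation of one line.

- Theorem 5.2 gives the same improvement of their Theorem 5.2 on generalized polynomial kernels, by changing two more lines.

### 1.2 Our Techniques

- Take one factor of a tensor product and multiply each of its columns by the norm of the corresponding column of the remaining product. We show that the rescaled factor has statistical dimension no larger than that of the whole product. We also show that a good row sample of it gives an equally good row sample of the product. So any one factor can be reduced to $m=\mathrm{poly}(q,\epsilon^{-1},\log n)\,s_\lambda$ rows, given only the column norms of the others.

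- The product of two reduced factors has $m^2n$ entries, which the runtime allows us to write down. We form it, reduce it to $m$ rows, and continue with the next factor. Every reduction is unbiased and the statistical dimension is concave, so the statistical dimension does not grow in expectation along the way.

### 1.3 Related Work

The closest works are Woodruff and Zandieh (2020; 2022). The first has leading term $q^{5/2}\log^4n\cdot\mathrm{nnz}(X)$ for the polynomial kernel. Section 4 borrows from it the idea of sketching groups of rows in order to avoid reading most of them.

Oblivious sketches for tensor products were developed by Avron et al. (2014), Ahle et al. (2020) and Song et al. (2021). Like ours, the construction of Ahle et al. combines factors two at a time. Beretta and Musco (2026) give a simple analysis of Khatri–Rao sketches, with a dimension bound exponential in $q$. These methods do not return row samples.

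In tensor decomposition, Cheng et al. (2016) and Larsen and Kolda (2022) sample by the product of the factors' leverage scores, which in general needs exponentially many samples in $q$. Bharadwaj et al. (2023) sample from the exact leverage score distribution, at a cost cubic in $n$.

Our ingredients are known. The sampler for explicit matrices combines successive halving of the regularizer (Li et al., 2013; Kapralov et al., 2014; Woodruff and Zandieh, 2020) with random projection estimates of leverage scores (Spielman and Srivastava, 2011). We include its analysis for completeness. Alternately merging and reducing goes back to Bentley and Saxe (1980), and Kyng et al. (2017) analyze repeated sparsification as a martingale. The dimension inequality in Lemma 3.1 also follows from a majorization theorem of Bapat and Sunder (1985). We prove it by a standard block matrix argument (see Bhatia, 2007). Our contribution is the reduction of the tensor product problem to these tools.

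## 2. Preliminaries

We write $A_{i,\star}$ for row $i$ of $A$, $A\oplus B$ for vertical concatenation, and $P\circ Q$ for the entrywise product. The diagonal matrix of Euclidean column norms of $A$ is $\Delta(A)$. For $A$ with $n$ columns, let

$$M(A):=A^\top A+\lambda I,\qquad s(A):=n-\lambda\operatorname{tr}M(A)^{-1},$$

so that $s_\lambda=s(\Phi)$. We write $P\approx_\eta Q$ if $e^{-\eta}Q\preceq P\preceq e^\eta Q$. Errors add when such relations are chained.

Matrices are stored as sparse lists of their nonzero rows. We count real arithmetic operations, and charge $O(m^2n)$ for a thin SVD of an $m\times n$ matrix.

**Definition 2.1 (Tensor product).** The rows of $A\otimes Y$ are the entrywise products of a row of $A$ with a row of $Y$, labeled by the pair of indices. We disregard the order of rows. The empty product is the all-ones row $\mathbf 1^\top$.

It follows that $(A\otimes Y)^\top(A\otimes Y)=(A^\top A)\circ(Y^\top Y)$ and $\Delta(A\otimes Y)=\Delta(A)\Delta(Y)$.

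**Definition 2.2 (Sample).** A *sampling matrix* $\Pi$ has rows that are positive multiples of standard basis vectors. We call $\Pi A$ an *$\eta$-sample* of $A$ if $M(\Pi A)\approx_\eta M(A)$. A random sample $\Pi A$ is *unbiased* if $\mathbb E\,M(\Pi A)=M(A)$.

An $(\epsilon/2)$-sample of $\Phi$ satisfies (1), because $e^{\epsilon/2}\le1+\epsilon\le1/(1-\epsilon)$.

Throughout, $n\ge2$ and $\|\Phi\|_F^2/(\epsilon\lambda)\le n^c$ for a constant $c\ge0$. Appendix E treats two degenerate ranges of parameters directly. Elsewhere we may therefore assume

$$s_\lambda\ge\epsilon/2\qquad\text{and}\qquad q/\epsilon\le n^{c+4}.\tag{2}$$

We set $L:=\lceil C_0\log n\rceil$ for a large constant $C_0$. *With high probability* means with probability $1-n^{-a}$, where $a$ can be made any constant by increasing $C_0$.

The following standard facts are used without proof.

**Lemma 2.3.**

1. (Schur product theorem; see Bhatia, 2007.) If $P,Q\succeq0$, then $P\circ Q\succeq0$.
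2. (See Bhatia, 2007.) The map $P\mapsto\operatorname{tr}P^{-1}$ is convex and decreasing on positive definite matrices.
3. (Laurent and Massart, 2000, Lemma 1.) Let $W$ be fixed and let $G$ be a standard Gaussian matrix with $L$ columns. Then $\frac L2\|W\|_F^2\le\|WG\|_F^2\le2L\|W\|_F^2$, except with probability $2e^{-L/16}$.
4. (Chernoff bound.) A sum of independent indicators whose total mean is $\nu$ exceeds $2\nu+L$ with probability at most $e^{-L}$.
5. (Ville, 1939.) A nonnegative supermartingale starting at $z>0$ ever exceeds $4z$ with probability at most $1/4$.
6. (Matrix Bernstein inequality; Tropp, 2012.) Let $W_i$ be independent symmetric $n\times n$ matrices of mean zero, with $\|W_i\|\le R$ and $\|\sum_i\mathbb EW_i^2\|\le\sigma^2$. Then $\Pr[\|\sum_iW_i\|\ge x]\le2n\exp\big(-\frac{x^2/2}{\sigma^2+Rx/3}\big)$.

We use the last fact in the following form, which is derived in Appendix A.

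**Lemma 2.4.** Let $0<\eta\le1/4$ and $\theta>0$. Let $B$ be a random matrix with independent rows, and put $H=\mathbb E\,B^\top B+\theta I$. Suppose that each row is either deterministic or always satisfies $\|B_{i,\star}H^{-1/2}\|_2^2\le6\eta^2/L$. Then $B^\top B+\theta I\approx_\eta H$, except with probability $2ne^{-L/50}$.

### 2.1 Recursive Leverage Score Sampling for Explicit Matrices

Algorithm 1 samples a matrix whose entries are given explicitly. It begins with a regularizer so large that the empty sample is a constant-factor approximation. In each round it halves the regularizer and uses the previous sample to estimate the leverage scores.

> **Algorithm 1:** $\mathrm{Sample}(A,\eta)$
>
> **input:** a matrix $A$ with $n$ columns and an accuracy $\eta$
> **output:** a sampling matrix $\Pi$
>
> 1. $B\gets$ the matrix with no rows
> 2. **for** $t=L,L-1,\dots,0$ **do**
> 3. &emsp; $Z\gets\eta^{-1}(B^\top B+2^t\lambda I)^{-1/2}G$, for a fresh standard Gaussian $G\in\mathbb R^{n\times L}$
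> 4. &emsp; Keep each row $i$ independently with probability $p_i=\min\{1,\|A_{i,\star}Z\|_2^2\}$
> 5. &emsp; Let $\Pi$ have a row $p_i^{-1/2}e_i^\top$ for each kept $i$, and set $B\gets\Pi A$
> 6. **return** $\Pi$

**Lemma 2.5.** For every $A$, the sample $\Pi A$ given by Algorithm 1 is unbiased. Suppose further that $\|A\|_F^2\le2^L\lambda$, that $1/\mathrm{poly}(n)\le\eta\le1/4$, and that $m\ge L(1+12s(A)/\eta^2)$. Then with high probability:

- $\Pi A$ is an $\eta$-sample of $A$;
- every round has $\|AZ\|_F^2\le m$ and keeps at most $m$ rows;
- line 4 takes total time $O(L^2\,\mathrm{nnz}(A))$, and the other lines take total time $O(Lm^2n)$.

The proof is in Appendix A.

## 3. Sampling a Tensor Product Through Its Factors

The next lemma reduces the sampling of a product to the sampling of one rescaled factor. The extra block $F$ is empty until Section 5.

**Lemma 3.1 (Sampling one factor).** Let $\Psi=F\oplus(Y\otimes A)$ and $D=\Delta(Y)$. For a sampling matrix $\Pi$, let $\Psi'=F\oplus(Y\otimes\Pi A)$.

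1. We have $s(AD)\le s(\Psi)$ and $\|AD\|_F\le\|\Psi\|_F$.
2. If $\Pi AD$ is an $\eta$-sample of $AD$, then $\Psi'$ is an $\eta$-sample of $\Psi$.
3. If $\Pi AD$ is an unbiased sample of $AD$, then $\mathbb E\,s(\Psi')\le s(\Psi)$.

All three parts follow from a single identity, equation (4) in Appendix B.

Let $Y_j:=X^{(1)}\otimes\cdots\otimes X^{(j-1)}$. Our algorithm uses $Y_j$ only through $\Delta(Y_j)=\prod_{i<j}\Delta(X^{(i)})$.

> **Algorithm 2:** Sampler for $\Phi=\bigotimes_{j=1}^qX^{(j)}$
>
> **input:** $X^{(1)},\dots,X^{(q)}\in\mathbb R^{d\times n}$, $\epsilon\in(0,1)$, $\lambda>0$
> **output:** a sample of the rows of $\Phi$
>
> 1. $\eta\gets\epsilon/(8q)$ and $B\gets\mathbf 1^\top$
> 2. **for** $j=q,q-1,\dots,1$ **do**
> 3. &emsp; $\widetilde X\gets\mathrm{Sample}\big(X^{(j)}\Delta(Y_j)\Delta(B),\,\eta\big)\cdot X^{(j)}$
> 4. &emsp; $T\gets\widetilde X\otimes B$
> 5. &emsp; $B\gets\mathrm{Sample}\big(T\Delta(Y_j),\,\eta\big)\cdot T$
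> 6. **return** $\mathrm{Sample}(B,\epsilon/4)\cdot B$

**Overview of Algorithm 2.** At the start of iteration $j$, the current approximation to $\Phi$ is the implicit matrix $Y_j\otimes X^{(j)}\otimes B$. Line 3 reduces its middle factor. Line 4 multiplies out the two small factors, and line 5 reduces the result. After the loop the approximation is $B$ itself, and line 6 brings it to the target size.

Every output row is a multiple of a row of $\Phi$. We recover the sampling matrix by storing, with each intermediate row, its weight and pointers to the rows it came from. The output rows are not independent draws, which (1) does not require.

**Lemma 3.2.** With high probability, Algorithm 2 returns an $(\epsilon/2)$-sample of $\Phi$. For any $\mu\ge s_\lambda$, with probability at least $2/3$ it returns at most $L(1+768\mu/\epsilon^2)$ rows and takes time

$$O\Big(q^5\epsilon^{-4}\mu^2nL^4+L^2\sum_j\mathrm{nnz}(X^{(j)})\Big).\tag{3}$$

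Repeating the algorithm under a time limit gives the main theorem.

**Theorem 3.3.** Let $X^{(1)},\dots,X^{(q)}\in\mathbb R^{d\times n}$, $\epsilon\in(0,1)$ and $\lambda>0$. Suppose that $\Phi=\bigotimes_jX^{(j)}$ satisfies $\|\Phi\|_F^2/(\epsilon\lambda)\le\mathrm{poly}(n)$. There is an algorithm that, with probability $1-1/\mathrm{poly}(n)$, returns a sampling matrix with $O(\epsilon^{-2}s_\lambda\log n)$ rows satisfying (1), in time

$$O\Big(q^5\epsilon^{-4}s_\lambda^2n\log^5n+\log^4n\sum_j\mathrm{nnz}(X^{(j)})\Big).$$

Appendix B proves the two lemmas and the theorem.

**Remark on the runtime of Theorem 3.3.** The algorithm does not need to know $s_\lambda$. If $s_\lambda$ is supplied, as it is in Woodruff and Zandieh (2022), we can fix $\mu=s_\lambda$ in the proof. The size and time bounds then hold with certainty, and $\log^4n$ becomes $\log^3n$.

## 4. Polynomial Kernels of High Degree

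When every factor equals $X$, Algorithm 2 still reads $X$ in each of its $q$ iterations, because the column weights in line 3 keep changing. Apart from computing column norms once and copying kept rows, it reads $X$ only to answer *queries* of the following kind.

> Given $V\in\mathbb R^{n\times L}$, keep each row $i$ of $X$ independently with probability $p_i=\min\{1,\|X_{i,\star}V\|_2^2\}$. Report the kept rows and their probabilities.

Indeed, line 4 of $\mathrm{Sample}(XD,\eta)$ is this query with $V=DZ$. If we divide $X$ into many blocks of rows, most blocks contribute nothing to a given answer. A constant-factor estimate of the norm of each block lets us skip most of them without changing the answer.

**Lemma 4.1 (Skipping blocks).** Let $m$ be an integer with $L\le m\le\mathrm{poly}(n)$. After preprocessing $X$ in time $O(L\,\mathrm{nnz}(X)+qmLn)$, one can answer $\mathrm{poly}(n)$ adaptively chosen queries so that, with high probability:

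- all answers agree with those of an exact sampler, under a suitable coupling;
- every query with $\|XV\|_F^2\le m$ takes time $O(L\,\mathrm{nnz}(X)/q+qmL^2n)$.

**Theorem 4.2.** Let $X\in\mathbb R^{d\times n}$, $\epsilon\in(0,1)$ and $\lambda>0$. Suppose that $\Phi=X^{\otimes q}$ satisfies $\|\Phi\|_F^2/(\epsilon\lambda)\le\mathrm{poly}(n)$. There is an algorithm that, with probability $1-1/\mathrm{poly}(n)$, returns a sampling matrix with $O(\epsilon^{-2}s_\lambda\log n)$ rows satisfying (1), in time

$$O\big(q^5\epsilon^{-4}s_\lambda^2n\log^5n+\mathrm{nnz}(X)\log^4n\big).$$

Both proofs are in Appendix C.

## 5. Extension to Other Kernels

The following class was introduced by Woodruff and Zandieh (2022).

**Definition 5.1 (Generalized polynomial kernel).** For $X\in\mathbb R^{d\times n}$, $\alpha\in\mathbb R^{q+1}$ and $v\in\mathbb R^n$, the generalized polynomial kernel matrix is $\Phi^\top\Phi$, where

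$$\Phi=\bigoplus_{j=0}^q\alpha_jX^{\otimes j}\operatorname{diag}(v).$$

**Theorem 5.2.** Theorem 4.2 also holds for the matrix $\Phi$ of Definition 5.1, with the same hypothesis, number of rows and runtime.

The proof, in Appendix D, evaluates $\Phi$ by Horner's rule. Woodruff and Zandieh obtain their results for Gaussian and neural tangent kernels by truncating Taylor series to generalized polynomial kernels. Theorem 5.2 can replace their sampler in those reductions.

## Appendix A. Preliminary Sampling Results

**Proof of Lemma 2.4.** Let $u_i=H^{-1/2}B_{i,\star}^\top$, $W_i=u_iu_i^\top-\mathbb E\,u_iu_i^\top$ and $R=6\eta^2/L$. A deterministic row has $W_i=0$. Every other row has $\|W_i\|\le R$ and $\mathbb EW_i^2\preceq R\,\mathbb E\,u_iu_i^\top$.

Since $\sum_i\mathbb E\,u_iu_i^\top\preceq I$, Lemma 2.3(6) applies with $\sigma^2=R$. It gives $\|\sum_iW_i\|\le\eta/2$, except with probability $2ne^{-L/50}$. In that case $B^\top B+\theta I$ lies between $(1-\eta/2)H$ and $(1+\eta/2)H$, which implies the claim. ∎

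**Proof of Lemma 2.5.** Almost surely, every nonzero row has $p_i>0$ in the last round. The sample is therefore unbiased, even conditionally on $Z$.

Let $H_t=A^\top A+2^t\lambda I$. We show by downward induction that, with high probability, round $t$ ends with $B^\top B+2^t\lambda I\approx_\eta H_t$. The case $t=0$ is the first assertion.

Condition on the earlier rounds and assume that they succeeded. The matrix $P=B^\top B+2^t\lambda I$ in line 3 satisfies

$$H_t/3\preceq P\preceq3H_t.$$

For $t=L$, this follows from $\|A\|_F^2\le2^L\lambda$. For $t<L$, it follows from the induction hypothesis, since halving the regularizer shrinks each matrix by at most a factor of two and $2e^\eta<3$.

Let $\ell_i=\|A_{i,\star}H_t^{-1/2}\|_2^2$, so that $\sum_i\ell_i\le s(A)\le n$. Put $p_i^*=\min\{1,L\ell_i/(6\eta^2)\}$. By Lemma 2.3(3), each $i$ has $\Pr[p_i<p_i^*]\le2e^{-L/16}$.

Realize line 4 by drawing independent uniform $\xi_i\in(0,1)$ and keeping row $i$ when $\xi_i\le p_i$. Compare this with the sample that uses the same $\xi_i$ and the probabilities $\max\{p_i,p_i^*\}$. Conditionally on $Z$, the second sample satisfies the hypothesis of Lemma 2.4 with $H=H_t$, where discarded rows count as zero. The two samples are equal unless some $i$ has both $p_i<p_i^*$ and $\xi_i\le p_i^*$. This has probability at most

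$$2e^{-L/16}\sum_ip_i^*\le e^{-L/16}Ln/\eta^2,$$

which completes the induction.

By Lemma 2.3(3), with high probability

$$\|AZ\|_F^2\le2L\eta^{-2}\|AP^{-1/2}\|_F^2\le6L\eta^{-2}s(A).$$

By Lemma 2.3(4), the round then keeps at most $12L\eta^{-2}s(A)+L\le m$ rows with high probability.

In each round, line 3 costs $O(m^2n+mnL)=O(m^2n)$ using a thin SVD of $B$. Line 4 costs $O(L\,\mathrm{nnz}(A))$ and line 5 costs $O(mn)$. Summing over the $L+1$ rounds gives the runtime. ∎

## Appendix B. Spectral Approximation of Tensor Products

**Proof of Lemma 3.1.** Write $Y^\top Y=DCD$, where $C\succeq0$ has unit diagonal. (For a zero column of $Y$, take the corresponding row and column of $C$ from the identity.) Since $C\circ I=I$,

$$M(\Psi)=F^\top F+C\circ M(AD).\tag{4}$$

The same identity holds with $\Psi'$ and $\Pi AD$ in place of $\Psi$ and $AD$.

The map $P\mapsto C\circ P$ is linear, and it preserves $\preceq$ by the Schur product theorem. This proves part 2. In part 3, linearity gives $\mathbb E\,M(\Psi')=M(\Psi)$, and the claim follows from Lemma 2.3(2) and Jensen's inequality.

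For part 1, let $P=M(AD)$. The Schur product theorem gives

$$\begin{pmatrix}C\circ P&I\\I&C\circ P^{-1}\end{pmatrix}=\begin{pmatrix}C&C\\C&C\end{pmatrix}\circ\begin{pmatrix}P&I\\I&P^{-1}\end{pmatrix}\succeq0.$$

Taking the Schur complement yields $(C\circ P)^{-1}\preceq C\circ P^{-1}$. Hence

$$\operatorname{tr}M(\Psi)^{-1}\le\operatorname{tr}(C\circ P)^{-1}\le\operatorname{tr}(C\circ P^{-1})=\operatorname{tr}P^{-1},$$

which says that $s(AD)\le s(\Psi)$. The Frobenius norm bound follows by taking traces in (4). ∎

**Proof of Lemma 3.2.** Let $\Psi_0=\Phi$, and let $\Psi_k$ be the implicit approximation after the $k$-th call to $\mathrm{Sample}$. It equals $Y_j\otimes\widetilde X\otimes B$ after line 3, $Y_j\otimes B$ after line 5, and the output after line 6. Each of the $2q+1$ calls is an instance of Lemma 3.1:

| Line | $A$ | $Y$ |
|---|---|---|
| 3 | $X^{(j)}$ | $Y_j\otimes B$ |
| 5 | $T$ | $Y_j$ |
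| 6 | $B$ | $\mathbf 1^\top$ |

*Accuracy.* The accuracy parameters of the calls sum to $2q\eta+\epsilon/4=\epsilon/2$. Suppose that the first $k$ calls satisfy the conclusions of Lemma 2.5. Then $\Psi_k$ is an $(\epsilon/2)$-sample of $\Phi$, by Lemma 3.1(2). By Lemma 3.1(1), the input to the next call has squared Frobenius norm at most

$$\|\Psi_k\|_F^2\le2\operatorname{tr}M(\Phi)\le2(n^c+n)\lambda\le2^L\lambda.$$

So Lemma 2.5 applies to that call too. By (2) and a union bound, all calls succeed with high probability, and the output is then an $(\epsilon/2)$-sample.

*Size.* Every call is unbiased, whether or not the earlier calls succeeded. By Lemma 3.1(3), the sequence $s(\Psi_k)$ is thus a nonnegative supermartingale starting at $s_\lambda$. By Lemma 2.3(5), with probability at least $2/3$ all calls succeed and $s(\Psi_k)\le4\mu$ for every $k$.

On this event, Lemma 3.1(1) shows that the input to every call has statistical dimension at most $4\mu$. Every call therefore keeps at most

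$$m:=\lceil L(1+48\mu/\eta^2)\rceil=\Theta(q^2\epsilon^{-2}\mu L)\tag{5}$$

rows, and the last call keeps at most $L(1+768\mu/\epsilon^2)$.

*Runtime.* Computing all the $\Delta(Y_j)$ takes time $O(qn+\sum_j\mathrm{nnz}(X^{(j)}))$. On the event above, $T$ has at most $m^2n$ entries. By Lemma 2.5, iteration $j$ costs $O(L^2\,\mathrm{nnz}(X^{(j)})+L^2m^2n)$ and line 6 costs $O(L^2m^2n)$. Summing and substituting (5) gives (3). ∎

**Proof of Theorem 3.3.** For $\mu=\epsilon,2\epsilon,4\epsilon,\dots$ in turn, make $L$ independent runs of Algorithm 2. Discard a run as soon as it exceeds the time bound or the output size bound that Lemma 3.2 gives for $\mu$. Return the output of the first run that is not discarded.

By (2), the first value $\mu\ge s_\lambda$ is at most $2s_\lambda$. It is reached after $O(L)$ doublings, since $s_\lambda/\epsilon\le\|\Phi\|_F^2/(\epsilon\lambda)\le n^c$. The procedure continues past this value with probability at most $2^{-L}$.

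With high probability, each of the $O(L^2)$ runs up to that point would return an $(\epsilon/2)$-sample if allowed to finish. The returned sample then satisfies (1), and it has $O(\epsilon^{-2}s_\lambda L)$ rows. The first term of (3) grows geometrically with $\mu$, so the total time is $O(q^5\epsilon^{-4}s_\lambda^2nL^5+L^4\sum_j\mathrm{nnz}(X^{(j)}))$. ∎

## Appendix C. The Sampler for the Polynomial Kernel

**Proof of Lemma 4.1.** Let $b=qm$. Scan the nonzero rows of $X$, and close a block whenever it has at least $\mathrm{nnz}(X)/b$ nonzero entries. This gives at most $b$ blocks $X_r$, each with at most $\mathrm{nnz}(X)/b+n$ nonzero entries. For each block, store $G_rX_r$, where $G_r$ is an independent standard Gaussian matrix with $L$ rows. This takes the stated preprocessing time.

We first describe the exact sampler. For each query and each block, draw a fresh uniform $\xi_r\in(0,1)$. The first kept row of the block is the least $i$ such that

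$$\xi_r\le1-\prod_{h\le i}(1-p_h),$$

where $h$ ranges over rows of the block. Later rows are decided by independent coins. If there is no such $i$, no row of the block is kept. This has the required distribution. Since $1-\prod_h(1-p_h)\le\|X_rV\|_F^2$, nothing is kept from a block with $\xi_r>\|X_rV\|_F^2$.

The fast sampler uses the same random choices. It computes $w_r=\frac2L\|G_rX_rV\|_F^2$ and skips block $r$ if $\xi_r>w_r$. It treats the other blocks as the exact sampler does.

Consider the queries that arise when all answers come from the exact sampler. They are independent of the $G_r$. By Lemma 2.3(3), with high probability

$$\|X_rV\|_F^2\le w_r\le4\|X_rV\|_F^2$$

for all of these queries and all blocks. On this event, skipping never changes an answer. By induction, the two samplers then receive the same queries and give the same answers.

If $\|XV\|_F^2\le m$, then $\sum_rw_r\le4m$. Given $V$ and the $G_r$, the $\xi_r$ are independent and uniform. By Lemma 2.3(4), with high probability at most $8m+L\le9m$ blocks are read. Reading them costs $O(mL(\mathrm{nnz}(X)/b+n))$, and computing the $w_r$ costs $O(bL^2n)$. Substituting $b=qm$ gives the claim. ∎

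**Proof of Theorem 4.2.** Follow the proof of Theorem 3.3. In each run, take $m$ from (5) for the current $\mu$, and answer the $q(L+1)$ queries to $X$ by Lemma 4.1. The rescaled matrices $XD$ are never formed. The runs considered in that proof have $\epsilon\le\mu\le2n$, so $q^2L\le m\le\mathrm{poly}(n)$.

With high probability a run agrees with an exact run, so its accuracy guarantee is unchanged. On the event used for the size bound in Lemma 3.2, every query has $\|XV\|_F^2\le m$, by Lemma 2.5. Preprocessing and queries then cost

$$O(L^2\,\mathrm{nnz}(X)+q^2mL^3n)=O(L^2\,\mathrm{nnz}(X)+L^2m^2n).$$

The matrices $\Delta(Y_j)=\Delta(X)^{j-1}$ cost $O(\mathrm{nnz}(X)+qn)$ in total.

Thus, for $\mu\ge s_\lambda$, the size and time bounds of Lemma 3.2 hold with $\mathrm{nnz}(X)$ in place of $\sum_j\mathrm{nnz}(X^{(j)})$, with probability at least $1/2$. This is all that the proof of Theorem 3.3 needs. ∎

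## Appendix D. Spectral Approximation of Generalized Polynomial Kernels

**Proof of Theorem 5.2.** Run Algorithm 2 with every factor equal to $X$ and with two changes. In line 1, start from $B\gets\alpha_qv^\top$. Replace line 4 by

$$T\gets(\alpha_{j-1}v^\top)\oplus(\widetilde X\otimes B).$$

Let $F_j=\bigoplus_{i<j}\alpha_iX^{\otimes i}\operatorname{diag}(v)$. The implicit approximation at the start of iteration $j$ is now $F_j\oplus(Y_j\otimes X\otimes B)$. For $j=q$ this is $\Phi$.

Line 3 is an instance of Lemma 3.1 with $F=F_j$. It produces

$$F_j\oplus(Y_j\otimes\widetilde X\otimes B)=F_{j-1}\oplus(Y_j\otimes T).$$

Line 5 is therefore an instance with $F=F_{j-1}$, and it restores the form needed for the next iteration. Since $F_0$ is empty, the approximation after the loop is $B$.

The proofs of Lemma 3.2 and Theorem 4.2 now apply, with $m^2+1$ in place of $m^2$ as the bound on the number of rows of $T$. ∎

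## Appendix E. Degenerate Parameters

This appendix justifies assumption (2) for all three theorems. Let $\rho=\|\Phi\|_F^2/\lambda$, which can be computed from the column norms of the factors.

**Small $\rho$.** If $\rho\le\epsilon$, then $\Phi^\top\Phi\preceq\epsilon\lambda I$, and the empty sample satisfies (1). Otherwise $s_\lambda\ge\rho/(1+\rho)\ge\epsilon/2$, which we assume from now on.

**Large $q/\epsilon$.** Suppose that $q/\epsilon>n^{c+4}$. In this range there is time to start by sampling according to row norms. Let $\eta=\epsilon/(4n)$ and $N=\lceil L\rho/\eta^2\rceil=O(Ln^{c+2}/\epsilon)$. Draw $N$ independent rows of $\Phi$ with probabilities proportional to their squared norms. Rescale each to squared norm $\|\Phi\|_F^2/N$, and call the resulting matrix $A$.

To make one draw, choose a column in proportion to its squared norm. (For Definition 5.1, choose a pair of a degree and a column in this way.) Then choose one index from each factor, independently and in proportion to the squared entries of that column. The alias method (Vose, 1991) samples a finite distribution in constant time after linear preprocessing. So preprocessing takes time linear in the input size plus $O(qn)$, and each row is drawn and written down in time $O(qn)$.

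The sample $A$ is unbiased, and each row satisfies $\|A_{i,\star}M(\Phi)^{-1/2}\|_2^2\le\rho/N\le\eta^2/L$. By Lemma 2.4, it is an $\eta$-sample with high probability. In that case

$$s(A)\le n-e^{-\eta}(n-s_\lambda)\le s_\lambda+\epsilon/4\le2s_\lambda.$$

Now compute the scores $\ell_i=\|A_{i,\star}M(A)^{-1/2}\|_2^2$ exactly. Keep each row independently with probability $p_i=\min\{1,16L\ell_i/\epsilon^2\}$ and weight $p_i^{-1/2}$. By Lemmas 2.4 and 2.3(4), with high probability this gives an $(\epsilon/4)$-sample of $A$ with $O(\epsilon^{-2}s_\lambda L)$ rows. It is then an $(\epsilon/2)$-sample of $\Phi$.

After preprocessing, the time used is

$$O(Nqn+Nn^2+n^3)=O(Lqn^{c+4}/\epsilon)=O(Lq^2/\epsilon^2).$$

Since $s_\lambda\ge\epsilon/2$, this is within the bound of each theorem. ∎
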